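# Network Revenue Management One Leg at a Time: Adaptive Protection Levels That Are Nearly Optimal When Connecting Traffic Is Dispersed

Claude

*Autonomous unpublished manuscript*

We study an airline network in which each leg adjusts its own protection levels from sales, with no model of local demand and no linear or dynamic program. Seats are divisible, departures are independent and identically distributed, and local demands are independent of one another and of connecting demand. Connecting products are rationed but never closed, and oversold seats are charged at the highest fare. We bound the long-run revenue loss relative to the optimal dynamic policy for the whole network. The bound does not involve local demand, however volatile it is. The loss per seat vanishes as each leg's connecting traffic is spread over many small independent flows to different legs. For bounded itinerary length and connecting load, the number of departures needed is polynomial in the inverse accuracy, nearly linear in the number of booking periods, and independent of the number of legs.

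(*Network Revenue Management*; *Protection Levels*; *Bid Prices*; *Decomposition*; *Censored Demand*; *Adaptive Algorithms*)

## Introduction

An airline with a hub sells each seat in two markets. Local passengers use one leg. Connecting passengers use several, so the value of protecting a seat for them depends on how other flights are selling. The dynamic program for this problem has one state variable per leg and is too large to solve. Airlines therefore forecast demand, divide the network into legs, and optimize each leg separately.

On a single leg, forecasting and optimization can both be avoided. Consider two classes with fares $r<1$ and $1$, and continuous full-fare demand $X$. The best protection level satisfies $P(X>\theta)=r$ (Littlewood 1972). It can be found by moving $\theta$ in the direction $\mathbf 1(X>\theta)-r$ after each departure. Van Ryzin and McGill (2000) extended this rule to many classes booking in increasing fare order, using the fill-event conditions of Brumelle and McGill (1993), and proved that it converges. Huh and Rusmevichientong (2006) and Kunnumkal and Topaloglu (2009) gave other single-leg methods.

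Can legs that adapt in this way come close to the optimal policy for a *network*? Existing results leave this open.

- Stochastic approximation for network booking limits searches for stationary points within a restricted class of controls (Bertsimas and de Boer 2005, van Ryzin and Vulcano 2008).
- Fluid methods (Talluri and van Ryzin 1998) and first-order learning methods (Balseiro et al. 2023, Li and Zhang 2026) are nearly optimal when demand consists of many small requests. They do not address class demands whose standard deviations are comparable to capacity.
- Leg decompositions account for such volatility and yield upper bounds on revenue (Liu and van Ryzin 2008, Topaloglu 2009). The policy of Ma et al. (2020) is guaranteed a fraction $1/(1+L)$ of the optimum when itineraries have at most $L$ legs.
- General learning reductions call an offline solver and inherit its guarantee (Agarwal et al. 2023, Hu and Ghuge 2026). General solvers need a demand model or simulator. Their complexity bounds are exponential in the state dimension (Leclère 2026) or superpolynomial in the inverse accuracy (Cetin et al. 2025).

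We give a leg-by-leg adaptive algorithm whose long-run loss per departure, in units of the highest fare, is at most

$$\frac12\sum_\ell\sigma_\ell,\qquad \sigma_\ell^2=\sum_{j,j'\in J_\ell}\operatorname{Cov}(Y_j,Y_{j'})^++\frac14\sum_{\ell'\ne\ell}\lambda_{\ell\ell'}^2. \tag{1}$$

Here $J_\ell$ is the set of connecting products on leg $\ell$, $Y_j$ is the demand for product $j$, and $\lambda_{\ell\ell'}$ is the expected demand that uses both $\ell$ and $\ell'$. The result assumes divisible seats, stationary departures, and independent local demands. It allows oversales at a cost of the highest fare; these can be eliminated if refused requests are recorded.

Local demand does not appear in (1). Connecting passengers may fill most of the aircraft, and the bound is still small if they come in small independent flows shared with many different legs. To our knowledge, no leg-based method was known to have vanishing loss per seat in this regime, even with known distributions. The regime resembles the diverse-routing limit for loss networks (Ziedins and Kelly 1989). Balseiro et al. (2021) prove a related many-spoke result for pricing relocating resources with known demand.

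In §1 we describe the model and an upper bound on revenue. The algorithm is given in §2 and analyzed in §3. Hard capacities, whole seats, and lead times are treated in §4. In §5 we give an example on which two standard methods lose a fixed share of revenue, and §6 concludes.

## 1. Notation, Model Assumptions, and Optimality Conditions

Leg $\ell$ has capacity $c_\ell>0$, and $C=\sum_\ell c_\ell$. A *departure* is one operation of the whole network. Its booking horizon has periods $t=1,\dots,H$, each either *local* or *connecting*, in any order. All fares lie in $[0,1]$, and seats are divisible.

In a local period, each leg offers one class with fare $f_{t\ell}$ and demand $X_{t\ell}\ge0$. We take $X_{t\ell}\le c_\ell$, since truncation affects neither our sales nor the optimal revenue.

A connecting product $j$ is offered in a connecting period $t(j)$. It uses one seat on each leg of a nonempty set $a_j$, has fare $F_j$, and has demand $Y_j\ge0$ with mean $\lambda_j$. Let $J_{t\ell}$ be the products of period $t$ that use leg $\ell$, and let $\Lambda_{t\ell}=\sum_{j\in J_{t\ell}}\lambda_j$. We assume the following.

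**A1)** Departures are independent and identically distributed. Within a departure, the $X_{t\ell}$ are mutually independent and independent of the vector $(Y_j)$.

**A2)** Every $a_j$ has at most $L$ legs, and $E\big(\sum_{j\in J_\ell}Y_j\big)^2\le\rho^2c_\ell^2$ for every $\ell$.

The distributions are otherwise arbitrary and unknown. Constants in $O(\cdot)$ depend only on $L$ and $\rho$.

*Net revenue* is fare revenue less $1$ for each oversold seat on each leg. Let $V^*$ be the supremum of expected net revenue over policies that know the distributions and see all demands up to and including the current period.

For an array of leg prices $\pi=(\pi_{t\ell})$, define the margin of product $j$ and its net fare on leg $\ell\in a_j$ by

$$z_j(\pi)=F_j-\sum_{\ell\in a_j}\pi_{t(j)\ell},\qquad F_{j\ell}(\pi)=z_j(\pi)+\pi_{t(j)\ell}.$$

Let $\mathcal M_\ell$ be the set of $[0,1]$-valued martingales $(\mu_{t\ell})_{t\le H}$ in the filtration of leg $\ell$'s *own local demands*. A *profile* $\mu$ consists of one such martingale for each leg. Put

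$$U(\mu)=\sum_\ell E\Big[c_\ell\mu_{H\ell}+\sum_{t\text{ local}}X_{t\ell}(f_{t\ell}-\mu_{t\ell})^+\Big]+\sum_j\lambda_jE\,z_j(\mu)^+, \tag{2}$$

and $U^*=\inf_\mu U(\mu)$. Taking $\mu\equiv1$ shows that $U^*\le C$.

**PROPOSITION 1.** $V^*\le U^*$.

PROOF. The oversale charge on leg $\ell$ is at least $\mu_{H\ell}$ times the difference between its load and $c_\ell$. By A1, the conditional mean of $\mu_{H\ell}$ given all demands through period $t$ is $\mu_{t\ell}$. Expected net revenue is therefore at most $\sum_\ell c_\ell E\mu_{H\ell}$ plus the expected sum of all sales times their margins at prices $\mu$. Each sale lies between zero and the demand, which gives (2). □

Martingale prices are a known form of duality (Rockafellar and Wets 1976, Akan and Ata 2009). They generalize fill events. In the model of Brumelle and McGill, the conditional probability that the flight fills is a martingale, and optimality requires it to equal the fare ratio when a protection level is reached. In (2), each leg's price may depend only on that leg's local demand. We will show that this restriction costs at most (1).

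## 2. An Adaptive Algorithm

Each leg keeps a *ledger* of remaining seats. Local sales are deducted as they occur. Connecting sales are deducted according to a *curve*, which records what the leg would have sold at each price on earlier departures. A leg's price therefore does not react to the other legs during a departure, and each leg faces a fixed single-leg problem until it replaces its curves.

**Parameters.** Fix $\epsilon\in(0,1]$ and define

$$\phi(z)=\frac12\Big(1+\frac z{|z|+\epsilon}\Big),\qquad \beta=\frac1{2\epsilon},\qquad\kappa=\frac\epsilon{2(L+1)^2}.$$

Since $\phi'(z)=\epsilon/(2(|z|+\epsilon)^2)$, we have

$$0<\phi<1,\qquad z\phi(z)\ge z^+-\epsilon/2,\qquad 0<\phi'\le\beta,\qquad \phi'\ge\kappa\text{ on }[-L,1]. \tag{3}$$

Let $\alpha=\kappa/(2\beta L)$ and $K=\lceil\epsilon^{-7}\rceil$. Let $B$ be the least positive integer for which, with $M=\lceil\sqrt{HB}\,\rceil$,

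$$\xi:=\sqrt{H/B}\,\Big(1+\sqrt{\tfrac12\log(M+1)}\Big)\le\epsilon^{13}. \tag{4}$$

The step size is $\gamma=\sqrt{8H\log(M+1)/B}$. Departures are grouped into epochs $0,1,\dots,K$, each of length $B$.

**Protection levels.** For $i=0,\dots,M$ let $h_i(p)=\min\{1,(i-Mp)^+\}$. Each leg holds a probability vector $w_{t\ell}$ for each period. Its protection level against a price $p\in[0,1]$ is

$$\theta_{t\ell}(p)=c_\ell\Big[\sum_iw_{t\ell i}h_i(p)+\frac\gamma4(1-p)\Big].$$

This function is continuous, strictly decreasing, and zero at $p=1$. Let $P_{t\ell}$ be its inverse, with $P_{t\ell}(y)=0$ for $y\ge\theta_{t\ell}(0)$. The weights are reset to uniform at the start of each epoch.

**One departure.** The ledger starts at $y_{0\ell}=c_\ell$. In period $t$, writing $y=y_{t-1,\ell}$, the leg deducts

$$u_{t\ell}=\min\{X_{t\ell},(y-\theta_{t\ell}(f_{t\ell}))^+\}\quad\text{if $t$ is local}, \tag{5}$$

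$$u_{t\ell}=\min\{y,\ q_{t\ell}(P_{t\ell}(y-u_{t\ell}))\}\quad\text{if $t$ is connecting}. \tag{6}$$

Here $q_{t\ell}$ is its current curve, defined below. The right side of (6) is continuous and nonincreasing in $u_{t\ell}$, so there is a unique solution in $[0,y]$. The leg then sets $y_{t\ell}=y-u_{t\ell}$ and posts the price $\pi_{t\ell}=P_{t\ell}(y_{t\ell})$.

In a local period, (5) is the actual sale under a booking limit. In a connecting period, the airline accepts the fraction $\phi(z_j(\pi))$ of the demand for product $j$.

**Adjustment.** With $\pi_{H+1,\ell}=0$, the weights for the next departure are

$$w_{t\ell i}\ \propto\ w_{t\ell i}\exp\{\gamma(\pi_{t+1,\ell}-\pi_{t\ell})h_i(\pi_{t\ell})\}. \tag{7}$$

Protection rises when the next price is higher than the current one. The difference $\pi_{t+1,\ell}-\pi_{t\ell}$ plays the part of $\mathbf 1(X>\theta)-r$. It is a temporal difference in the sense of Sutton (1988); see Nascimento and Powell (2009) for related learning of the slopes of a concave value function.

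**Curves.** At the end of epoch $k$, each leg computes, for each connecting period,

$$\hat q^k_{t\ell}(p)=\frac1B\sum_{n\in\text{epoch }k}\ \sum_{j\in J_{t\ell}}Y_j^n\,\phi\big(F_{j\ell}(\pi^n)-p\big), \tag{8}$$

where $n$ indexes departures. With probability $\alpha$, independently of everything else, the leg adopts all its new curves. Otherwise it keeps the old ones. In epoch 0, local classes are closed, all prices are $1$, and every leg adopts $\hat q^0$.

The algorithm needs only sales and posted prices. Local demand enters through the censored quantity (5). Connecting demand is recovered by dividing sales by the known fraction $\phi>0$.

We call $b_{t\ell}=B^{-1}\sum_n\sum_{j\in J_{t\ell}}Y_j^n$ the *mass* of the curve (8). By (3), a curve $q$ of mass $b$ satisfies $0\le q\le b$ and $q'\le-\kappa b$ on $[0,1]$.

## 3. Convergence Proof

The first three lemmas show that, within an epoch, a leg's prices approach an optimal martingale. The next two show that the curves come to describe current traffic. We start with the standard bound for exponential weights (Cesa-Bianchi and Lugosi 2006, Chapter 2).

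**LEMMA 1.** *Let $w^1$ be uniform on $M+1$ indices and let $w_i^{n+1}\propto w_i^ne^{\gamma g_i^n}$. If the entries of $g^n$ lie in an interval of length $e_n$, then for every probability vector $\omega$,*

$$\sum_n(\omega-w^n)\cdot g^n\le\frac{\log(M+1)}\gamma+\frac\gamma8\sum_ne_n^2 .$$

PROOF. By Hoeffding's lemma, $\log\sum_iw_i^ne^{\gamma g_i^n}\le\gamma w^n\cdot g^n+\gamma^2e_n^2/8$. The left sides sum to at least $\gamma\max_i\sum_ng_i^n-\log(M+1)$. □

For Lemmas 2 and 3, fix a leg and an epoch $k\ge1$, condition on all earlier epochs and adoption decisions, and drop the index $\ell$. In a local period put $s_t(p)=X_t(f_t-p)^+$ and $b_t=0$. In a connecting period put $s_t(p)=\int_p^1q_t$, and let $b_t$ be the mass of $q_t$. Define

$$D(\mu;q)=E\Big[c\mu_H+\sum_ts_t(\mu_t)\Big],\qquad G=\sum_t\big[s_t(\pi_t)+\pi_tu_t\big].$$

For all $p\in[0,1]$,

$$s_t(p)+pu_t\ \ge\ s_t(\pi_t)+\pi_tu_t+\tfrac\kappa2b_t(p-\pi_t)^2. \tag{9}$$

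To check this in a local period, note that $u_t>0$ implies $\pi_t\le f_t$ and $u_t<X_t$ implies $\pi_t\ge f_t$. Hence the right side equals $f_tu_t$, which is at most the left side. In a connecting period, $s_t''\ge\kappa b_t$. Either $u_t=q_t(\pi_t)$, or $\pi_t=1$ and $u_t\le q_t(1)$. In both cases (9) follows by Taylor's formula.

**LEMMA 2.** *The function $D(\cdot\,;q)$ attains its minimum on $\mathcal M$, and over the departures of the epoch*

$$\frac1B\sum_nEG^n\ \ge\ \min_{\mu\in\mathcal M} D(\mu;q)-c\xi .$$

PROOF. For $u\ge0$ let $r_t(u)=\min_{p\in[0,1]}[s_t(p)+pu]$. On $[0,c]$ define $V_H=0$ and

$$V_{t-1}(x)=E\max_{0\le u\le x}\big[r_t(u)+V_t(x-u)\big].$$

Each $r_t$ is concave with slopes in $[0,1]$. By induction, so is each $V_t$.

We first show that $\min D\le V_0(c)$. Consider

$$E\Big[\sum_tr_t(v_t)+\mu_H\Big(c-\sum_tv_t\Big)\Big],$$

where $v$ is adapted with $0\le v_t\le c+b_t$, and $\mu_H$ is any $[0,1]$-valued function of the leg's local demands. Both sets are convex and weakly compact in $L^2$. The expression is concave and norm-continuous in $v$, and affine and continuous in $\mu_H$. By Sion's (1958) minimax theorem, its max-min and min-max are attained and equal.

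Its maximum over $v$ is $D(\mu;q)$, where $\mu$ is the martingale ending at $\mu_H$, because $\max_v[r_t(v)-pv]=s_t(p)$. Its minimum over $\mu_H$ is $E[\sum_t r_t(v_t)-(\sum_t v_t-c)^+]$. This is at most $V_0(c)$, since cutting $v$ off at capacity loses at most $1$ per seat. Thus $\min D\le V_0(c)$.

Next we approximate the optimal protection levels. Let $I_{ti}\subset[0,c]$ be the possibly degenerate interval on which $V_t'\in((i-1)/M,i/M]$, and let $\omega_{ti}$ be its length divided by $c$. If $p\in[(i-1)/M,i/M]$, the closure of $I_{ti}$ contains both $c\sum_{i'}\omega_{ti'}h_{i'}(p)$ and a maximizer of $V_t(x)-px$. On that interval $|V_t'-p|\le1/M$. Hence

$$x_t:=c\sum_i\omega_{ti}h_i(\pi_t)$$

maximizes $V_t(x)-\pi_tx$ to within $c/M$. Put $x_0=c$. For $0\le u\le x_{t-1}$, the bound $r_t(u)\le s_t(\pi_t)+\pi_tu$ now gives

$$r_t(u)+V_t(x_{t-1}-u)\le s_t(\pi_t)+\pi_t(x_{t-1}-x_t)+V_t(x_t)+c/M .$$

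The point $x_{t-1}$ is independent of $r_t$. Maximizing over $u$, taking expectations, and summing over $t$ yields

$$V_0(c)\le E\sum_t\big[s_t(\pi_t)+\pi_t(x_{t-1}-x_t)\big]+Hc/M.$$

The quantity $G$ is the same sum with $y$ in place of $x$. Writing $d_t=\pi_{t+1}-\pi_t$ and summing by parts,

$$V_0(c)-EG\le E\sum_td_t(x_t-y_t)+Hc/M. \tag{10}$$

Either $y_t=\theta_t(\pi_t)$, or else $y_t>\theta_t(\pi_t)$ with $\pi_t=0$ and $d_t\ge0$. So $d_ty_t\ge d_t\theta_t(\pi_t)$. Also

$$-\sum_td_t(1-\pi_t)=\frac12\Big[1-(1-\pi_1)^2-\sum_td_t^2\Big].$$

Consequently

$$\sum_td_t(x_t-y_t)\le c\sum_t\sum_i(\omega_{ti}-w_{ti})\,d_th_i(\pi_t)+\frac{c\gamma}8\Big(1-\sum_td_t^2\Big).$$

Sum over the epoch and apply Lemma 1 to each period, with intervals of length $|d_t|$. The squared terms cancel. What remains is

$$c\Big[\frac{H\log(M+1)}\gamma+\frac{\gamma B}8\Big]=c\sqrt{\tfrac12HB\log(M+1)}.$$

Together with (10) and $H/M\le\sqrt{H/B}$, this proves the lemma. □

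Let $\mu(q)$ be the minimizer of $D(\cdot\,;q)$ with least $E\mu_H^2$. It is used only in the analysis. When we compare it with posted prices, both are evaluated on the same local demands.

**LEMMA 3.** *Let $\mu=\mu(q)$. Then*

(a) $D(\nu;q)-D(\mu;q)\ge\frac\kappa2E\sum_tb_t(\nu_t-\mu_t)^2$ *for every $\nu\in\mathcal M$;*

(b) $B^{-1}\sum_nE\sum_tb_t(\pi_t^n-\mu_t)^2\le2c\xi/\kappa$.

PROOF. The function $D(\nu;q)-\frac\kappa2E\sum_tb_t\nu_t^2$ is convex, and $\mu$ minimizes $D$ on a convex set. This gives (a).

For (b), take $p=\mu_t$ in (9) and sum over $t$. By the martingale property,

$$E\sum_t\mu_tu_t=E\Big[\mu_H\sum_tu_t\Big]\le cE\mu_H.$$

Therefore $\frac\kappa2E\sum_tb_t(\pi_t-\mu_t)^2\le D(\mu;q)-EG$. Now apply Lemma 2. □

We return to the network. Let $q^k$ be the curves used in epoch $k$, and let $\mu^k$ be the profile $(\mu(q^k_\ell))_\ell$. The curves that this profile would generate are

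$$\bar q^k_{t\ell}(p)=\sum_{j\in J_{t\ell}}\lambda_j\,E\phi\big(F_{j\ell}(\mu^k)-p\big),$$

where the expectation is over a fresh departure with the profile held fixed.

Write $E_k$ for the unconditional expectation on a departure drawn uniformly from epoch $k$. With sums over legs and connecting periods, let

$$|v|_1=\sum_{t,\ell}\Lambda_{t\ell}|v_{t\ell}|,\qquad |v|_2^2=\sum_{t,\ell}\Lambda_{t\ell}v_{t\ell}^2,\qquad\|q\|=\sum_{t,\ell}\sup_{p\in[0,1]}|q_{t\ell}(p)|.$$

Note that $|v|_1=\sum_j\lambda_j\sum_{\ell\in a_j}|v_{t(j)\ell}|$. By A2, $|v|_1\le\sqrt{\rho C}\,|v|_2$.

**LEMMA 4.** *For every $k\ge1$:*

(a) $E\sum_{t,\ell}|b_{t\ell}-\Lambda_{t\ell}|\le\rho C\xi$, *where $b$ denotes the masses of either $q^k$ or $\hat q^k$;*

(b) $E_k|\pi-\mu^k|_1=O(C\epsilon^6)$;

(c) $E\|\hat q^k-\bar q^k\|=O(C\epsilon^5)$.

PROOF. Let $\tau_{t\ell}^2=B^{-1}E(\sum_{j\in J_{t\ell}}Y_j)^2$. By A2 and the Cauchy–Schwarz inequality,

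$$\sum_{t,\ell}\tau_{t\ell}\le\rho C\sqrt{H/B}\le\rho C\xi.$$

The mass computed in any given epoch has mean $\Lambda_{t\ell}$ and standard deviation at most $\tau_{t\ell}$. The epoch from which $q_\ell^k$ comes is chosen independently of demand. This proves (a).

Prices lie in $[0,1]$, so Lemma 3(b) and part (a) give

$$E_k|\pi-\mu^k|_2^2\le2C\xi/\kappa+\rho C\xi=O(C\epsilon^{12}).$$

This proves (b).

For (c), replace the posted prices in (8) by $\mu^k$. Both arrays are independent of the connecting demands of the same departure. The expected change in norm is therefore at most $\beta L\,E_k|\pi-\mu^k|_1=O(C\epsilon^5)$.

After this replacement, and given the start of the epoch, (8) is an average of $B$ independent functions with mean $\bar q^k_{t\ell}$. Let $g$ be its error. Then $E|g(0)|\le\tau_{t\ell}$ and $E|g'(p)|\le\beta\tau_{t\ell}$. Since $\sup|g|\le|g(0)|+\int_0^1|g'|$, these errors contribute at most $(1+\beta)\rho C\xi$ in total. □

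Adopting new curves amounts to an approximate minimization of a smoothed form of (2) over one leg's martingale. Letting only a random fraction of legs move controls their interaction, as in parallel coordinate descent (Richtárik and Takáč 2016).

**LEMMA 5.** $K^{-1}\sum_{k=1}^KE\|q^k-\bar q^k\|=O(C\epsilon)$.

PROOF. Let $\psi(z)=\int_{-L}^z\phi$, and let $\Psi(\mu)$ be (2) with $\psi(z_j)$ in place of $z_j^+$. At $\mu^k$, the first term of (2) for leg $\ell$ is at most $D_\ell(\mu_\ell^k;q_\ell^k)\le D_\ell(1;q_\ell^k)=c_\ell$. Hence

$$0\le\Psi(\mu^k)\le C+(L+1)\rho C. \tag{11}$$

Condition on everything up to the end of epoch $k$, before the adoption decisions. Let $\hat\mu_\ell=\mu(\hat q^k_\ell)$ and $\Delta^k=\hat\mu-\mu^k$, evaluated on a fresh departure. Let $b$ denote the masses of $\hat q^k$.

The martingales of different legs are independent. If leg $\ell$ alone adopts, $\Psi$ therefore changes by

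$$\delta_\ell=D_\ell(\hat\mu_\ell;\bar q_\ell^k)-D_\ell(\mu_\ell^k;\bar q_\ell^k).$$

Replacing $\bar q^k$ by $\hat q^k$ alters $\sum_\ell\delta_\ell$ by at most $\|\hat q^k-\bar q^k\|$. Lemma 3(a) then gives

$$\sum_\ell\delta_\ell\le-\frac\kappa2E|\Delta^k|_2^2+\sum_{t,\ell}|b_{t\ell}-\Lambda_{t\ell}|+\|\hat q^k-\bar q^k\|. \tag{12}$$

To account for simultaneous adoptions, use $|\psi''|\le\beta$. Introducing increments $v_\ell$ one at a time shows that

$$\psi\Big(z-\sum_\ell v_\ell\Big)-\psi(z)\le\sum_\ell\big[\psi(z-v_\ell)-\psi(z)\big]+\beta\sum_{\ell<\ell'}|v_\ell||v_{\ell'}|.$$

Apply this to each product, with $v_\ell=\Delta^k_{t(j)\ell}$ if leg $\ell$ adopts and $v_\ell=0$ otherwise. Two given legs both adopt with probability $\alpha^2$. Thus

$$E\Psi(\mu^{k+1})-\Psi(\mu^k)\le\alpha\sum_\ell\delta_\ell+\frac{\alpha^2\beta L}2E|\Delta^k|_2^2 .$$

The last coefficient equals $\alpha\kappa/4$. Insert (12), remove the conditioning, and sum over $k$. By (11) and Lemma 4,

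$$\frac\kappa{4K}\sum_kE|\Delta^k|_2^2\le\frac{O(C)}{\alpha K}+O(C\epsilon^5)=O(C\epsilon^5).$$

It follows that

$$K^{-1}\sum_kE|\Delta^k|_1=O(C\epsilon^2). \tag{13}$$

Finally, let $S_k=E\|q^k-\bar q^k\|$. Each leg moves with probability $\alpha$, so $E\|\bar q^{k+1}-\bar q^k\|\le\alpha\beta L\,E|\Delta^k|_1$. By the triangle inequality,

$$S_{k+1}\le(1-\alpha)S_k+\alpha E\|\hat q^k-\bar q^k\|+\alpha\beta L\,E|\Delta^k|_1 .$$

Sum over $k$ and divide by $\alpha K$. The claim follows from $S_1\le2\rho C$, Lemma 4(c), and (13). □

We can now prove the main result. Let $R^n$ be the net revenue of departure $n$, and let $\sigma_\ell$ be as in (1).

**THEOREM 1.** *Consider the model of §1, with divisible seats and oversales charged at $1$, and suppose A1 and A2 hold. The algorithm of §2 runs for $T=(K+1)B=O\big(H\epsilon^{-33}\log(2H/\epsilon)\big)$ departures, and*

$$\frac1T\sum_{n=1}^TER^n\ \ge\ U^*-\frac12\sum_\ell\sigma_\ell-O(\epsilon C), \tag{14}$$

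*where the constant depends only on $L$ and $\rho$. If it is run with $\epsilon=1,\frac12,\frac13,\dots$ in succession, then*

$$\liminf_{T\to\infty}\frac1T\sum_{n=1}^TER^n\ \ge\ V^*-\frac12\sum_\ell\sigma_\ell . \tag{15}$$

PROOF. Consider a departure in epoch $k\ge1$, and write $q,\bar q,\mu$ for $q^k,\bar q^k,\mu^k$. In this proof, sums over $t$ run over connecting periods.

*Step 1: Revenue accounting.* Let

$$e_{t\ell}=\sum_{j\in J_{t\ell}}Y_j\phi(z_j(\pi))-q_{t\ell}(\pi_{t\ell})$$

be the excess of actual connecting sales over the curve. The ledger never falls below zero. Oversales on leg $\ell$ are therefore at most

$$\Big(\sum_te_{t\ell}\Big)^++\sum_t\big(q_{t\ell}(\pi_{t\ell})-u_{t\ell}\big).$$

A term of the second sum is nonzero only if $\pi_{t\ell}=1$. Connecting fare revenue equals

$$\sum_jY_jz_j(\pi)\phi(z_j(\pi))+\sum_{t,\ell}\pi_{t\ell}\big(q_{t\ell}(\pi_{t\ell})+e_{t\ell}\big),$$

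and local fare revenue equals the local part of $\sum_\ell G_\ell$. Using (3),

$$R\ge\sum_\ell\Big[G_\ell-\sum_ts_{t\ell}(\pi_{t\ell})\Big]+\sum_jY_j\Big(z_j(\pi)^+-\frac\epsilon2\Big)-\sum_\ell\Gamma_\ell(e), \tag{16}$$

where $\Gamma_\ell(e)=(\sum_te_{t\ell})^+-\sum_t\pi_{t\ell}e_{t\ell}$.

*Step 2: Comparison with the upper bound.* With the profile held fixed, (2) can be written as

$$U(\mu)=\sum_\ell\Big[D_\ell(\mu_\ell;q_\ell)-E\sum_ts_{t\ell}(\mu_{t\ell})\Big]+\sum_j\lambda_jE\,z_j(\mu)^+ .$$

Compare this with (16) term by term. Lemma 2 bounds the total expected difference between the $D_\ell$ and the $G_\ell$ by $C\xi$. The function $s_{t\ell}$ is $b_{t\ell}$-Lipschitz, and $Y$ is independent of the prices. By Lemma 4(a) and (b), the other two differences are $O(C\epsilon^6)$ in expectation. Since $\sum_j\lambda_j\le\rho C$,

$$U^*-E_kR\le O(C\epsilon)+\sum_\ell E_k\Gamma_\ell(e). \tag{17}$$

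*Step 3: Isolating the fluctuation.* Define

$$N_{t\ell}=\sum_{j\in J_{t\ell}}Y_j\phi(z_j(\mu))-\bar q_{t\ell}(\mu_{t\ell}).$$

We pass from $e$ to $N$ by replacing $q$ with $\bar q$, and then $\pi$ with $\mu$. Hence

$$E_k\sum_{t,\ell}|e_{t\ell}-N_{t\ell}|\le E\|q-\bar q\|+\beta(L+1)E_k|\pi-\mu|_1 .$$

Each $\Gamma_\ell$ is $1$-Lipschitz in every $e_{t\ell}$. Therefore

$$\sum_\ell E_k\Gamma_\ell(e)\le\sum_\ell E_k\Gamma_\ell(N)+E\|q^k-\bar q^k\|+O(C\epsilon^5). \tag{18}$$

*Step 4: Bounding the fluctuation.* Fix $\ell$. Condition on everything before this departure and on leg $\ell$'s local demands during it. This fixes all of leg $\ell$'s posted prices and its martingale. By the definition of $\bar q$, each $N_{t\ell}$ has conditional mean zero. So the linear part of $\Gamma_\ell(N)$ has mean zero.

Up to a constant, $\sum_tN_{t\ell}$ equals $\sum_{j\in J_\ell}Y_j\phi(z_j(\mu))$. Given the local demands of all legs, its variance is at most $\sum_{j,j'\in J_\ell}\operatorname{Cov}(Y_j,Y_{j'})^+$, and its mean is $\sum_{j\in J_\ell}\lambda_j\phi(z_j(\mu))$.

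That mean is a function of the independent local demand vectors of the other legs. Changing the vector of leg $\ell'$ changes it by at most $\lambda_{\ell\ell'}$. The bounded-differences variance inequality (Boucheron et al. 2013, Corollary 3.2) bounds its variance by $\frac14\sum_{\ell'\ne\ell}\lambda_{\ell\ell'}^2$.

Thus $\sum_tN_{t\ell}$ has mean zero and variance at most $\sigma_\ell^2$, and

$$E_k\Gamma_\ell(N)=\frac12E_k\Big|\sum_tN_{t\ell}\Big|\le\frac{\sigma_\ell}2 .$$

Insert this in (18) and (17), average over $k$, and apply Lemma 5. Every departure satisfies $U^*-ER^n\le(1+\rho)C$, so epoch 0 adds only $O(C/K)$ to the average loss. This proves (14).

For (15), the $i$th run has length of order $i^{33}\log i$ for fixed $H$. An unfinished run is therefore a vanishing fraction of all departures so far. Apply (14) to the finished runs and use Proposition 1. □

Three comments follow.

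First, suppose the connecting demands are independent, with $\operatorname{Var}Y_j\le\delta c_\ell\lambda_j$ for $j\in J_\ell$, and that $\lambda_{\ell\ell'}\le\delta c_\ell$ for all pairs of legs. Then $\sigma_\ell^2\le L\rho\delta c_\ell^2$, and the long-run loss per seat is at most $\frac12\sqrt{L\rho\delta}$. This holds uniformly over local demand distributions, fares, and arrival orders.

Second, since $ER^n\le V^*$, letting $\epsilon\to0$ in (14) gives

$$V^*\le U^*\le V^*+\frac12\sum_\ell\sigma_\ell.$$

So the leg-martingale bound (2) is asymptotically exact per seat in the same regime.

Third, with no connecting traffic a single epoch suffices. Lemma 2 then bounds the total loss over $B$ departures by $O(C\sqrt{HB\log(2HB)})$, for any arrival order and from censored sales alone.

## 4. Practical Modifications to the Basic Algorithm

### 4.1. Capacity Constraint

Suppose oversales are forbidden but refused requests are recorded. Run the algorithm unchanged as a plan, and cut each planned sale to what the physical capacities allow. Attribute each unit cut to one leg that is full. The cuts attributed to a leg cannot exceed its planned load less its capacity, and each unit cut loses a fare of at most $1$. Revenue is therefore at least the plan's net revenue on every sample path, and Theorem 1 holds as stated.

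### 4.2. Integrality

Suppose also that demands and capacities are integers. Keep the fractional plan. Round each local booking limit to an adjacent integer at random, preserving its mean, a device like that of van Ryzin and McGill (2000). Accept each connecting request independently with probability $\phi(z_j(\pi))$.

Given the demands and the plan, expected sales are unchanged. The rounding errors are independent, with variance at most $1/4$ for each local period and each connecting request. Expected oversales on leg $\ell$ thus rise by at most $\frac14\sqrt{H+\rho c_\ell}$. Applying §4.1 gives a feasible policy in whole seats, with additional loss at most $\frac14\sum_\ell\sqrt{H+\rho c_\ell}$ per departure.

### 4.3. Booking Lead Times

The update (7) for period $t$ can be made as soon as period $t+1$ ends. Departures in an epoch may therefore be on sale together, provided they start at least two periods apart. New curves must wait until the epoch is complete. If at most $d$ departures open during that wait, they can use any feasible policy and be left out of the calculations. This adds at most $dC/B$ to the average loss.

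## 5. An Example

Consider a hub with $h$ inbound and $h$ outbound legs, each with capacity $1$, and three booking periods.

| Period | Product | Fare | Demand |
|---|---|---|---|
| 1 | Local discount, each leg | $3/8$ | $1$ |
| 2 | Local full fare, each leg | $1$ | $1$ with probability $1/4$, otherwise $0$ |
| 3 | Connection, each inbound–outbound pair | $1/2$ | $1/h$ |

Suppose each leg protects $\theta$ in period 1. It is then best to accept all full-fare demand that fits. If $N_1$ inbound and $N_2$ outbound legs receive none, the largest possible connecting sale is $\min\{N_1N_2/h,\ \theta\min(N_1,N_2)\}$. As $h\to\infty$, revenue per leg tends to

$$v(\theta)=\tfrac38(1-\theta)+\tfrac14\theta+\tfrac3{16}\min\{\theta,\tfrac34\}.$$

The best common level is $\theta=3/4$, the probability that a partner leg still has room. It earns $27/64$.

The deterministic linear program protects only the mean full-fare demand, $\theta=1/4$. A leg decomposition that divides the connecting fare equally values every seat at $7/16$ and protects $\theta=1$. Each earns $25/64$ in the limit, even if all later decisions are optimal. Both therefore lose more than 7% of optimal revenue on large hubs.

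Here $\sigma_\ell=1/(2\sqrt h)$. By Theorem 1, the adaptive algorithm loses at most $1/(4\sqrt h)$ per leg in the long run.

The optimal value function in this example is far from a sum of leg values. Before period 3 it equals $h/2$ if all capacity remains, and zero if all inbound or all outbound legs are full. Any additive approximation errs by at least $h/8$ at one of these states. Leg-based control is nearly optimal all the same.

## 6. Conclusions

The adaptive approach of van Ryzin and McGill extends to networks. With divisible seats, stationary departures, and independent local demands, legs that adjust their own protection levels approach the optimal network revenue to within a term that depends only on connecting traffic. That term is small when connections are dispersed.

The result has limits. The exponent in the learning time is far too large to serve as a practical guarantee, and we have not tested the algorithm numerically. The curves are historical averages of connecting traffic, so they are a rudimentary forecast, although nothing about local demand is estimated. The bound is weak when two legs share much of their traffic. Local demand shocks common to several legs and customer choice are not covered.

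It remains open whether the same guarantee holds for the simpler rule in which each leg applies (7) to its physical inventory and keeps no curves.
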